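# Distributed Reach-Avoid Control with Neighbor Sensing and One-Bit Messages Meets Strictly Safe Open-Loop Deadlines When the Centralized Program Is Feasible Near the Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study input-constrained, control-affine agents that must reach a target and remain there while avoiding collisions and keeping their proximity graph connected. Cheng et al. recently obtained approximate convergence of a distributed controller for this task. They assume that a centralized quadratic program and all its local subproblems are always feasible, that their solutions are Lipschitz, and that every agent knows a global connectivity function exactly. We assume feasibility only of the centralized program, only near the target, and with no Slater margin. We also require standard smoothness, and that pairwise barriers are bounded away from zero beyond the communication range. Agents sense their neighbors' states continuously and exchange synchronous one-bit messages at a fixed rate. Consider a compact set of initial states and a deadline. Suppose that from each of these states some open-loop input meets the deadline along a strictly safe, connected trajectory that ends in a specified terminal set. We prove that one distributed feedback, designed offline, does the same from all of them with the same deadline. If feasibility extends to a Lyapunov sublevel set containing the initial state, no planning is needed: an explicit feedback attains the centralized decay bound up to any prescribed additive error. The key tool is a barrier weighted by its own running minimum.

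## I. Introduction

A team of mobile agents often has to gather in a prescribed region without colliding and without losing network connectivity. Links depend on distance, so the motion of the team changes the network that coordinates it.

These requirements can be written as control barrier function (CBF) and control Lyapunov function (CLF) inequalities in one quadratic program [2], [3]. Distributed methods divide each coupled inequality among the agents and adjust the shares online [4]–[7]. Cheng, Niu, Ramasubramanian, Clark, and Poovendran [1] carried this approach over to state-dependent graphs. Their main result, [1, Theorem 5], gives safety, connectivity, and convergence to within any prescribed distance of the target. Convergence requires the auxiliary variables to be fast enough and to start near their equilibrium.

Three hypotheses of that theorem are hard to meet. Feasibility of the centralized program at every state can fail behind an obstacle. Feasibility of every local program for every share is incompatible with bounded inputs. Exact knowledge of the connectivity function is global information.

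In this paper, we confine the first hypothesis to a neighborhood of the target and remove the other two, together with the Lipschitz hypothesis on the optimizers. Our contributions are the following.

- **Deadlines.** Under feasibility near the target, a distributed controller achieves every deadline that strictly safe open-loop trajectories ending in a terminal set achieve from a compact initial set (Theorem 2, part 1). It uses neighbor sensing and one-bit messages at a fixed rate. For single integrators, no feasibility assumption is needed (Corollary 1).
- **Rate.** Under feasibility on a sublevel set of the CLF $V$, an explicit controller gives $V(\mathbf x(t))\le e^{-\gamma_3t}V(\mathbf x(0))+\delta$, where $\gamma_3$ is the centralized rate. For small $\delta$, the team is inside the target from an explicit time onward (Theorem 2, part 2). With the connectivity information assumed in [1], no messages are needed (Theorem 3).
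- **Zero margin.** These results cover a system on which every uniformly continuous input, and generically every periodically held input, causes a collision (Proposition 3).

All results require positive initial collision barriers, whereas [1] permits zero values. They also require the smoothness stated in Section III and the range condition in Assumption 1. The controller that meets a deadline is designed offline with global information, and its description may be very large. We do not claim that the inputs have minimum norm.

Section II discusses earlier work, and Section III fixes the model. Section IV states the problem and develops centralized certificates. Section V gives the controller and the main theorem. Section VI analyzes an example, and Section VII concludes.

## II. Related Work

Fixed shares of coupled CBF constraints were used in [3]. Mestres et al. [4] and Tan et al. [5] update the shares on a fixed graph and assume that the local programs remain feasible. Yong and Pati [6] track the optimizer on a fixed graph under a rank condition.

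Li, De Carli, and Dimarogonas [7] remove the local feasibility assumption and allow the constraints to change. Their closed-loop safety theorem needs a uniform Slater margin, a strictly feasible initial allocation, and a dwell time between changes. Sah and Keshavan [8] compute the shares centrally. Peng et al. [9] use observers on a fixed graph and assume that agents know the value of the coupled barrier. Our main theorem needs no margin, dwell time, or globally known barrier value, and it guarantees arrival as well as safety.

Several of our ingredients are established. Minimizing a Lyapunov derivative over a product of input sets is a decentralized operation. This is related to max-weight scheduling [10] and underlies the saturated flow controller of Bauso et al. [11]. Barrier gradients are used for feedback in [12], [13], and barrier weights are adapted in [14].

Feedback is constructed from open-loop trajectories in [15]–[18]. In particular, Ancona and Bressan [16] obtain nearly time-optimal centralized feedback, and our Theorem 1 adapts ideas from this line of work. Hysteresis among Lyapunov functions appears in [19]. The flooding argument for dynamic graphs is standard [20].

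To our knowledge, the running-minimum weight and its dissipation inequality (Lemma 2) are new. They let a continuous local safety law with no margin work together with delayed, quantized global information, without spoiling convergence or connectivity.

## III. Preliminaries

### A. Notations

We write $s_+=\max\{s,0\}$ and use $\|\cdot\|$ for the Euclidean norm. The map $\operatorname{sat}_c$ clips each coordinate to $[-c,c]$. A function is $C^{1,1}$ if its gradient exists and is locally Lipschitz. The initial time is $0$.

### B. System Model

There are $N$ agents with dynamics
$$\dot x_i=F_i(x_i)+G_i(x_i)u_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathcal U=[-c,c]^m, \tag{1}$$
where $F_i$ and $G_i$ are locally Lipschitz. We abbreviate the stacked system as $\dot{\mathbf x}=f(\mathbf x,\mathbf u)$.

The position $p_i$ is a subvector of $x_i$. Agents $i\ne j$ are *neighbors* if $\|p_i-p_j\|<d_c$. A state is *connected* if the resulting graph is connected. The connected states form an open set.

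There are $K$ obstacles with centers $o_k$ and radii $r_k$. Safety means
$$\|p_i-p_j\|\ge d_0\quad(i\ne j),\qquad \|p_i-o_k\|\ge r_k\quad(\text{all }i,k). \tag{2}$$
The target is $A=\prod_i\{x_i:x_i^T\Sigma x_i\le1\}$, with $\Sigma$ positive definite.

Each agent continuously observes its own state and those of its current neighbors. Agents know their indices and share a clock. In each communication slot, an agent broadcasts one bit to its current neighbors.

### C. Background on the Centralized Program

As in [1], each pair of agents has a barrier $h_a(x_i,x_j)$ and each agent–obstacle pair has a barrier $h_a(x_i)$. Nonnegativity of a barrier implies the corresponding inequality in (2). Let $\mathcal I$ index these $M$ barriers, and let $\mathcal I_i$ index those involving agent $i$. Define
$$\mathcal C=\{\mathbf x:h_a(\mathbf x)\ge0\ \ \forall a\in\mathcal I\},\qquad \mathcal O=\{\mathbf x\text{ connected}:h_a(\mathbf x)>0\ \ \forall a\in\mathcal I\}.$$
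The set $\mathcal O$ of strictly safe, connected states is open.

A connectivity function $h_c$ is given such that $h_c(\mathbf x)\ge0$ implies that $\mathbf x$ is connected. The CLF $V(\mathbf x)=\sum_iV_i(x_i)\ge0$ has compact sublevel sets and vanishes only inside $\operatorname{int}A$. Hence
$$V_*=\inf\{V(\mathbf x):\mathbf x\notin\operatorname{int}A\}>0.$$

The centralized program of [1] minimizes $\frac12\|\mathbf u\|^2$ over $\mathbf u\in\mathcal U^N$ subject to
$$\begin{aligned}
\nabla h_a^Tf(\mathbf x,\mathbf u)&\ge-\gamma_a(h_a)&&\text{for obstacles and neighbor pairs},\\
\nabla h_c^Tf(\mathbf x,\mathbf u)&\ge-\gamma_4h_c,\\
\nabla V^Tf(\mathbf x,\mathbf u)&\le-\gamma_3V.
\end{aligned}\tag{3}$$
Throughout, $h_a$, $h_c$, and $V$ are $C^{1,1}$, the $\gamma_a$ are locally Lipschitz extended class $\mathcal K_\infty$ functions, and $\gamma_3,\gamma_4>0$ are constants.

**Remark 1.** Assumption 4 of [1] asks that the local programs be feasible for all mismatch variables $z$. For neighbors $i,j$, one local constraint has the form $g(u_i)+z_i-z_j\le0$ with $g$ affine. Since $u_i$ is bounded, this fails for large $z_i-z_j$.

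Assumption 1 of [1] asks that (3) be feasible everywhere. Consider one single integrator with barrier $\|p-o_k\|^2-r_k^2$, at a boundary point that maximizes $V$ over the closed obstacle. The barrier constraint forces $\dot V\ge0$, so (3) is infeasible there if $V>0$.

## IV. Problem Formulation

**Definition 1.** Let $T>0$ and $\Gamma\subset\mathcal O$. A trajectory of (1) on $[0,\infty)$, generated by a measurable input with values in $\mathcal U^N$, is a *$(T,\Gamma)$-solution* if it lies in $\mathcal O$ for all $t\ge0$, in $\operatorname{int}A$ for all $t\ge T$, and in $\Gamma$ for all sufficiently large $t$.

**Problem 1.** Given a compact set $X_0$, a deadline $T$, and a terminal set $\Gamma$, find one distributed controller whose trajectory from every state of $X_0$ is a $(T,\Gamma)$-solution.

**Assumption 1.** There are $\bar R,\theta,\bar h>0$ such that the following hold at every $\mathbf x\in\mathcal C$ with $V(\mathbf x)\le\bar R$ and $h_c(\mathbf x)\ge-\theta$.

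1. Some $\mathbf u\in\mathcal U^N$ satisfies (3).
2. The barrier of every pair of non-neighbors is at least $\bar h$.

The level $\bar R$ may be arbitrarily small. Assumption 1 of [1] implies the first condition for every $\bar R$. The second condition ensures that a barrier is positive when its link appears. It is not stated in [1], but it holds for the barriers $\|p_i-p_j\|^2-d_0^2$ simulated there, with $\bar h=d_c^2-d_0^2>0$.

As $\theta\downarrow0$, the compact sets $\{V\le\bar R,\ h_c\ge-\theta\}$ decrease to a subset of the open set of connected states. We therefore reduce $\theta$ so that every state in this set is connected. Define
$$U_0=V+\bar R\,(-h_c/\theta)_+^{k_0},\qquad k_0=\max\{2,\gamma_3/\gamma_4\}, \tag{4}$$
and the terminal set
$$\Gamma_0=\{\mathbf x\in\mathcal O:U_0(\mathbf x)<\min\{\bar R,V_*/2\}\}.$$
Every trajectory in $\mathcal O$ with $h_c\ge0$ and $V\to0$ eventually stays in $\Gamma_0$.

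Our controller is built from the following object.

**Definition 2.** A *certificate* is a finite family of nonnegative $C^{1,1}$ functions $U_q$, together with positive constants $R$ (the level), $\gamma$ (the rate), $L$, $\omega$, and $\bar h$. With $U=\min_qU_q$ and $S=\{\mathbf x\in\mathcal C:U(\mathbf x)\le R\}$, it must satisfy two conditions.

- **(C1)** The set $S$ is compact. Every state in $S$ is connected, and the barriers of its non-neighbor pairs are at least $\bar h$.
- **(C2)** If $\mathbf x\in S$ and $U_q(\mathbf x)\le U(\mathbf x)+\omega$, then some $\mathbf w\in\mathcal U^N$ satisfies $\nabla U_q^Tf(\mathbf x,\mathbf w)\le-\gamma U_q(\mathbf x)$ and
$$\nabla h_a^Tf(\mathbf x,\mathbf w)\ge-Lh_a(\mathbf x)\quad\text{whenever }h_a(\mathbf x)<\bar h. \tag{5}$$

Lowering the level of a certificate yields another certificate.

**Lemma 1.** Under Assumption 1, the single function $U_0$ is a certificate with level $\bar R$ and rate $\gamma_3$. Here $\omega$ is arbitrary, and $L$ is a common Lipschitz constant of the $\gamma_a$ on $[0,\bar h]$.

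*Proof.* Since $k_0\ge2$, $U_0$ is $C^{1,1}$. If $U_0\le\bar R$, then $V\le\bar R$ and $h_c\ge-\theta$, which gives (C1).

Let $\mathbf w$ satisfy (3) at $\mathbf x\in S$. A barrier below $\bar h$ belongs to an obstacle or a neighbor pair, so (5) holds. Where $h_c\ge0$, the second term of (4) and its gradient vanish. Where $h_c<0$, the derivative of $(-h_c)^{k_0}$ along $f(\mathbf x,\mathbf w)$ is at most $-k_0\gamma_4(-h_c)^{k_0}\le-\gamma_3(-h_c)^{k_0}$. Together with the last inequality of (3), this gives (C2). ∎

The next theorem extends a certificate from the target to a set of initial states and encodes the deadline in its values.

**Theorem 1.** Take a certificate with minimum $U^0$, level $R_0$, and set $S_0\subset\operatorname{int}A$. Let $\Gamma=\{\mathbf x\in\mathcal O:U^0(\mathbf x)<R_0\}$. Suppose that a $(T,\Gamma)$-solution starts at every point of a nonempty compact set $X_0$.

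Then there are numbers $\bar U,\delta>0$ and a certificate, with minimum $U$, level $R$, and rate $\gamma$, such that:

1. $U\le\bar U$ on $X_0$, and $\bar U+\delta<R$;
2. if $\mathbf x\in\mathcal O$ and $U(\mathbf x)\le e^{-\gamma T}\bar U+\delta$, then $\mathbf x\in\operatorname{int}A$;
3. if $\mathbf x\in\mathcal O$ and $U(\mathbf x)\le2\delta$, then $\mathbf x\in\Gamma$.

Appendix A contains the proof.

## V. Distributed Algorithm

Fix a certificate and constants $\beta,\tau,\Delta>0$ and $\mu_0\in(0,\bar h]$. For each barrier, define the running minimum and the multiplier
$$\mu_a(t)=\min\Big\{\mu_0,\ \min_{0\le s\le t}h_a(\mathbf x(s))\Big\},\qquad \lambda_a=\beta\mu_a\Big(\frac1{h_a^2}-\frac1{\bar h^2}\Big)_+. \tag{6}$$
Agent $i$ applies
$$u_i=\operatorname{sat}_c\Big(\frac1\tau\,G_i(x_i)^T\Big(\sum_{a\in\mathcal I_i}\lambda_a\nabla_{x_i}h_a-\xi_i\Big)\Big). \tag{7}$$
The stacked signal $\boldsymbol\xi$ carries the global information. We construct it next.

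Choose a cube $[-\bar d,\bar d]^{nN}$ containing $S$. Let $\ell$ be a common Lipschitz constant of all $U_q$ and $\nabla U_q$ on the cube, and let $\nu>0$ bound $\|f\|$ on $S\times\mathcal U^N$. Choose the least integer $b\ge1$ with $\bar d\sqrt{nN}\,2^{-b}\le\nu\Delta$. Uniform quantization of the cube with $b$ bits per coordinate then has error at most $\nu\Delta$.

Time is divided into frames $[k\Delta,(k+1)\Delta)$. In each frame, the agents do the following.

1. **Sampling.** At the start of the frame, each agent quantizes its own state. This produces $Nnb$ bits in total.
2. **Flooding.** Each of these bits is assigned $N-1$ consecutive slots. Its owner broadcasts it in all of them. Every other agent broadcasts $1$ if it has already received a $1$ in these slots, and $0$ otherwise.
3. **Selection.** At the end of the frame, each agent decodes a snapshot $\hat{\mathbf x}$. If this is the first frame, or if $U_q(\hat{\mathbf x})>U(\hat{\mathbf x})+\omega/2$ for the current index $q$, it sets $q$ to the least index minimizing $U_q(\hat{\mathbf x})$. Otherwise it keeps $q$.

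We set
$$\boldsymbol\xi=0\ \text{ in the first frame},\qquad \boldsymbol\xi=\nabla U_q(\hat{\mathbf x})\ \text{ afterward}, \tag{8}$$
using the latest snapshot and index.

For the analysis, let $\varphi(s)=(1-s/\bar h)_+^2/s$ for $s>0$, and define
$$B=\beta\sum_a\mu_a\varphi(h_a),\qquad D=\beta\sum_a\int_{\mu_a}^{\bar h}\varphi(s)\,ds,\qquad e_0=\beta LM+\tfrac12\tau Nmc^2.$$
An ordinary reciprocal barrier can store arbitrarily large energy. A Lyapunov estimate then cannot exclude that this energy is later released and drives the team out of the target. The weight $\mu_a$ splits the energy into a bounded part $B$ and a part $D$ that is never released. Since $D\to\infty$ when any $\mu_a\to0$, the barrier remains infinitely high.

**Lemma 2.** Consider a solution of (1), (6), (7) with all $h_a>0$, for any locally bounded measurable $\boldsymbol\xi$. Then $B$ and $D$ are locally Lipschitz in time, $0\le B\le\beta M$, and $D$ is nondecreasing. For almost every $t$, and every $\mathbf w\in\mathcal U^N$ satisfying (5) at $\mathbf x(t)$,
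$$\dot B+\dot D+\boldsymbol\xi^T\dot{\mathbf x}\le\boldsymbol\xi^Tf(\mathbf x,\mathbf w)+e_0. \tag{9}$$
If each inequality in (5) holds with slack $\sigma$, then $\sigma\sum_a\lambda_a$ may be subtracted from the right side.

**Lemma 3.** Let $\eta=3\nu\Delta$. Suppose that $4\ell\eta\le\omega$ and that $\mathbf x(t)\in S$ on $[0,t^*)$. Then all agents correctly decode every frame ending at or before $t^*$, and they select the same index. For $\Delta\le t<t^*$,
$$\|\hat{\mathbf x}-\mathbf x(t)\|\le\eta,\qquad U_q(\mathbf x(t))\le U(\mathbf x(t))+\omega,$$
and a change of index does not increase $U_q(\mathbf x(t))$.

Appendix B proves both lemmas. They combine into the following closed-loop estimate.

**Proposition 1.** Fix a certificate and $\delta>0$. Choose $\beta,\tau,\Delta$ so that $12\ell\nu\Delta\le\omega$ and
$$\beta M\Big(2+\frac L\gamma\Big)+\frac{\tau Nmc^2}{2\gamma}+\Delta\Big(\gamma R+6\ell\nu\Big(1+\frac\nu\gamma\Big)\Big)\le\delta. \tag{10}$$
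For every $\mathbf x_0\in\mathcal O$ with $U(\mathbf x_0)+\delta<R$, the closed loop (1), (6)–(8) has a unique solution on $[0,\infty)$. It remains in $\mathcal O\cap S$ and satisfies
$$U(\mathbf x(t))\le e^{-\gamma t}U(\mathbf x_0)+\delta. \tag{11}$$

*Proof.* Within a frame, $\boldsymbol\xi$ is constant, and the vector field is locally Lipschitz in $(\mathbf x,\mu)$ where all $h_a>0$. Taking a running minimum is $1$-Lipschitz in the supremum norm. Picard iteration therefore gives local existence and uniqueness.

Let $[0,t^*)$ be the maximal interval on which the solution exists in the open set $\{\mathbf x\in\mathcal O:U(\mathbf x)<R\}\subset S$. Lemmas 2 and 3 apply on this interval.

We first prove (11) there. For $t\le\Delta$,
$$U(\mathbf x(t))\le U(\mathbf x_0)+\ell\nu\Delta\le e^{-\gamma t}U(\mathbf x_0)+\gamma\Delta R+\ell\nu\Delta,$$
which suffices.

For $t\ge\Delta$, set $W=U_q(\mathbf x)+B$. By Lemma 3, (C2) supplies an input $\mathbf w$ for the current index, and $\|\boldsymbol\xi-\nabla U_q(\mathbf x)\|\le\ell\eta$. Replace $\boldsymbol\xi$ by $\nabla U_q(\mathbf x)$ on both sides of (9), and use $\dot D\ge0$. Almost everywhere,
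$$\dot W\le-\gamma U_q(\mathbf x)+2\ell\eta\nu+e_0\le-\gamma W+\gamma\beta M+2\ell\eta\nu+e_0.$$
The function $W$ has no upward jumps. The first snapshot is within $\eta$ of both $\mathbf x_0$ and $\mathbf x(\Delta)$, and the first index minimizes $U_q$ at that snapshot. Thus $W(\Delta)\le U(\mathbf x_0)+2\ell\eta+\beta M$. Integration gives
$$U(\mathbf x(t))\le W(t)\le e^{-\gamma(t-\Delta)}U(\mathbf x_0)+2\ell\eta+2\beta M+\frac{2\ell\eta\nu+e_0}{\gamma}.$$
For $t\ge\Delta$ we have $e^{-\gamma(t-\Delta)}\le e^{-\gamma t}+\gamma\Delta$. Hence (10) implies (11).

Next we bound the barriers. By (C2), applied to a minimizing index, an input satisfying (5) exists at every state of $S$. Since $\|\boldsymbol\xi\|\le\ell$, integrating (9) from $0$ yields
$$D(t)\le D(0)+\beta M+(2\ell\nu+e_0)t. \tag{12}$$
The integral of $\varphi$ diverges at $0$. Thus every $\mu_a$, and hence every $h_a$, is bounded away from zero on bounded subsets of $[0,t^*)$.

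Finally, suppose $t^*<\infty$. Since $\|\dot{\mathbf x}\|\le\nu$, the trajectory has a limit $\mathbf x^*\in S$. This state is connected by (C1), has positive barriers by (12), and satisfies $U(\mathbf x^*)<R$ by (11). Every completed frame has been decoded. The solution therefore continues in the same open set, a contradiction. ∎

We can now give the main result.

**Theorem 2.** Let Assumption 1 hold.

1. Let $X_0$ be nonempty and compact, and let $T>0$. The following are equivalent.
   - (a) From each state of $X_0$, some open-loop input generates a $(T,\Gamma_0)$-solution.
   - (b) For one choice of certificate and constants, the controller (6)–(8) generates a $(T,\Gamma_0)$-solution from every state of $X_0$.
2. Let $0<\delta<V_*$. Use the certificate $U_0$ of Lemma 1 and constants satisfying (10). For every $\mathbf x_0\in\mathcal O$ with $h_c(\mathbf x_0)\ge0$ and $V(\mathbf x_0)<\bar R-\delta$, the closed loop satisfies (2) and is connected at all times, and
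$$V(\mathbf x(t))\le e^{-\gamma_3t}V(\mathbf x_0)+\delta.$$
In particular, $\mathbf x(t)\in A$ for all $t\ge\gamma_3^{-1}\big(\log\frac{\bar R}{V_*-\delta}\big)_+$.

*Proof.* For part 1, (b) implies (a) because a closed-loop input is an admissible open-loop input.

Assume (a). By Lemma 1, $U_0$ is a certificate with level $\min\{\bar R,V_*/2\}$. Its set lies in $\operatorname{int}A$ because $V\le U_0$. Apply Theorem 1, and then apply Proposition 1 to the resulting certificate and $\delta$. Every trajectory from $X_0$ stays in $\mathcal O$ and satisfies $U(\mathbf x(t))\le e^{-\gamma t}\bar U+\delta$. Item 2 of Theorem 1 places it in $\operatorname{int}A$ for $t\ge T$. Item 3 places it in $\Gamma_0$ for all large $t$.

For part 2, the condition on $\omega$ is void because $\omega$ is arbitrary. Apply Proposition 1, using $V\le U_0$ and $U_0(\mathbf x_0)=V(\mathbf x_0)$. From the stated time onward, $V(\mathbf x(t))<V_*$. ∎

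The controller uses only the information allowed in Section III-B. Along the closed loop, a non-neighbor pair has $h_a\ge\bar h\ge\mu_0$. Its multiplier is therefore zero and its running minimum does not change. The two agents of a pair compute the same $\mu_a$ from their own observations, however often their link appears or disappears.

Apart from the certificate, each agent stores $O(Nn+K)$ numbers. There are $N(N-1)nb/\Delta$ slots per unit time. For a fixed system and certificate, (10) can be met with $O(\delta^{-1}\log\delta^{-1})$ slots per unit time as $\delta\to0$.

For the model simulated in [1], neither $V$ nor $h_c$ is needed, and the obstacles may be placed arbitrarily.

**Corollary 1.** Let $x_i=p_i$ and $\dot p_i=u_i$, with barriers $\|p_i-p_j\|^2-d_0^2$ and $\|p_i-o_k\|^2-r_k^2$. Let $X_0$ be nonempty and compact, and let $T>0$. Some controller (6)–(8) keeps every trajectory from $X_0$ in $\mathcal O$ for $t\ge0$ and in $\operatorname{int}A$ for $t\ge T$ if and only if each state of $X_0$ can be steered within $\mathcal O$ to $\operatorname{int}A$ by time $T$.

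*Proof.* Necessity is immediate. For sufficiency, take a steering trajectory from a state of $X_0$. Choose a closed ball in $\mathcal O\cap\operatorname{int}A$ centered at its endpoint. The same input steers all nearby initial states, within $\mathcal O$, into the interior of this ball. By compactness, finitely many balls suffice. Denote their centers by $\mathbf y_q$ and their radii by $\varrho_q$.

The functions $U_q=\|\mathbf x-\mathbf y_q\|^2/\varrho_q^2$ form a certificate with $R=\omega=L=1$, whose set $S$ is the union of the balls. Indeed, take $\bar h$ to be the least barrier value on $S$, so that (5) is vacuous. For small $\gamma$, the input $\mathbf w=-\frac\gamma2(\mathbf x-\mathbf y_q)$ is admissible on $S$ and satisfies (C2).

Let $\Gamma$ be the union of the open balls. Stopping on arrival gives a $(T,\Gamma)$-solution from each initial state. Theorem 1 and Proposition 1 now apply as in the proof of Theorem 2. ∎

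If the connectivity information assumed in [1] is available, the messages can be omitted.

**Theorem 3.** Let Assumption 1 hold, and suppose that agent $i$ knows $h_c(\mathbf x)$ and $\nabla_{x_i}h_c(\mathbf x)$ at all times. Include $h_c$ among every agent's barriers in (6)–(7), and set $\xi_i=\nabla V_i(x_i)$. Let $L\ge\gamma_4$ be a common Lipschitz constant of the $\gamma_a$ on $[0,\bar h]$, and put
$$\delta=\beta(M+1)\Big(1+\frac L{\gamma_3}\Big)+\frac{\tau Nmc^2}{2\gamma_3}.$$
If $\mathbf x_0\in\mathcal O$, $h_c(\mathbf x_0)>0$, and $V(\mathbf x_0)+\delta<\bar R$, then the unique solution remains in $\mathcal O$ for all $t\ge0$ and satisfies $V(\mathbf x(t))\le e^{-\gamma_3t}V(\mathbf x_0)+\delta$.

*Proof.* Local existence and uniqueness follow as in Proposition 1. Consider the maximal interval on which all $M+1$ barriers are positive and $V<\bar R$. There, an input satisfying (3) also satisfies (5) for all these barriers. Lemma 2, with $M+1$ in place of $M$, shows that $W=V+B$ satisfies $\dot W\le-\gamma_3(W-\delta)$. Since $W(0)\le V(\mathbf x_0)+\delta$, the stated bound follows.

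The state stays in a compact set, on which $\boldsymbol\xi$ and $f$ are bounded. As in (12), no barrier approaches zero in finite time. The interval is therefore $[0,\infty)$, and $h_c>0$ gives connectivity. ∎

This value of $\delta$ does not involve the drifts $F_i$ or the level $\bar R$. If Assumption 1 holds for all $\bar R$ with one $\bar h$, a single tuning works for every initial state with positive barriers.

The slope of (7) can grow without bound when a barrier approaches zero. A feasibility margin prevents this.

**Proposition 2.** In the setting of Proposition 1, suppose that at every state of $S$ some $\mathbf w\in\mathcal U^N$ satisfies (5) with a fixed slack $\sigma>0$. Let all initial barrier values be at least $h_0>0$. If $\mu_0$ is small enough, then $h_a(\mathbf x(t))>\mu_0$ for all $a$ and $t$. In that case the weights $\mu_a$ are constant and the multipliers are bounded.

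Appendix C contains the proof.

## VI. Case Study

One might try to replace (6)–(7) by a Lipschitz feedback, or by a centralized controller that holds its input between snapshots. The following example shows that Assumption 1 is too weak for either approach, even with one agent.

### A. Setup

Let $N=K=m=c=1$ and $x=(p,z)\in\mathbb R^2\times\mathbb R^2$. With $J$ the rotation by $\pi/2$, consider
$$\dot p=\big(z_1u-|z_1|-(\|p\|-2)_+\big)p,\qquad \dot z=Jz-(\|z\|-2)_+z.$$
The obstacle is the unit disk, with $h=\|p\|^2-1$ and $\gamma_a(s)=3s|s|$. Take $A=\{\|x\|\le6\}$, $V=(\|x\|^2-18)_+^2$, $\gamma_3=2$, and $h_c\equiv1$. The initial state satisfies $1<\|p(0)\|<2$ and $z(0)=(\cos\vartheta,\sin\vartheta)$.

### B. Results

**Proposition 3.** This system satisfies Assumption 1 for every $\bar R$, so Theorem 2 applies. Nevertheless, every uniformly continuous input leads to a collision. For each $\Delta_0>0$ and all but countably many $\vartheta$, so does every input that is constant on the intervals $[k\Delta_0,(k+1)\Delta_0)$.

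*Proof.* Take $u=\operatorname{sign}z_1$. Then $\dot h=-2(\|p\|-2)_+\|p\|^2$. For $\|p\|\ge2$, we have $\|p\|-2\le h$ and $\|p\|^2\le4h/3$. Hence $\dot h\ge-3h^2$ on $\mathcal C$.

If $\|x\|^2\ge18$, the larger of $\|p\|$ and $\|z\|$ is at least $3$, and its square is at least $\|x\|^2/2$. Thus $\frac d{dt}\|x\|^2\le-\|x\|^2$, which gives $\dot V\le-2V$. This verifies Assumption 1.

Now take any admissible input. From the stated initial condition, $z_1(t)=g(t)=\cos(t+\vartheta)$ and
$$\frac d{dt}\log\|p\|=-(|g|-gu)\le0.$$
Safety therefore requires $\int_0^\infty(|g|-gu)\,dt\le\log2$.

Let $t_k\ge1$ be a zero of $g$, and let $0<s<1$. If $u$ varies by at most $1$ on $[t_k-s,t_k+s]$, then
$$\int_{t_k-s}^{t_k+s}(|g|-gu)\,dt\ge\int_0^s\big(2-|u(t_k+r)-u(t_k-r)|\big)\sin r\,dr\ge1-\cos s.$$
A collision follows if this happens for one $s$ at infinitely many zeros.

For a uniformly continuous input, it happens at every such zero once $s$ is small. For a held input, exclude the countably many $\vartheta$ for which a zero of $g$ lies in $\Delta_0\mathbb Z$. The zeros are spaced by $\pi$, and $k\pi$ returns arbitrarily close to $0$ modulo $\Delta_0$ infinitely often. Infinitely many zeros therefore stay a fixed positive distance from $\Delta_0\mathbb Z$, and $u$ is constant near each of them. ∎

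## VII. Conclusion

Under feasibility near the target and a range condition on the barriers, neighbor sensing and fixed-rate one-bit messages achieve every deadline that strictly safe open-loop trajectories into the terminal set achieve from a compact initial set. When feasibility extends to a sublevel set containing the initial state, an explicit controller recovers the centralized decay bound up to any additive error. No Slater margin, local program, or exact knowledge of the connectivity function is needed. We have not treated initial states on the boundary of $\mathcal C$, bounded the size of the certificate in Theorem 1, or determined the least sufficient message rate.

## Appendix

### A. Proof of Theorem 1

Denote the constants of the given certificate by $R_0,\gamma_0,L,\omega_0,\bar h_0$.

*Step 1: Uniform reference trajectories.* We claim that there are a compact set $Y\subset\mathcal O$ and constants $r>0$, $\varepsilon\in(0,T)$, $R_1\in(0,R_0)$, and $\bar T\ge T$ with the following property. Every point of $X_0$ starts a trajectory $\mathbf y$ on an interval $[0,T_y]$, with $T\le T_y\le\bar T$ and a continuous admissible input $\mathbf w_y$, such that the closed $r$-ball about $\mathbf y(s)$ lies

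- (i) in $Y$ for all $s\in[0,T_y]$;
- (ii) in $\operatorname{int}A$ for $s\in[T-\varepsilon,T_y]$;
- (iii) in $\{U^0\le R_1\}$ for $s=T_y$.

For one initial state, stop its $(T,\Gamma)$-solution at a time $T_y\ge T$ when it lies in $\Gamma$. The sets $\mathcal O$, $\operatorname{int}A$, and $\Gamma$ are open. Hence (i)–(iii) hold for suitable $Y,\varepsilon,R_1$ and balls of some radius $2r$.

Continuous $\mathcal U^N$-valued inputs are $L^1$-dense among measurable ones. By Grönwall's inequality, the trajectory on $[0,T_y]$ depends continuously on the initial state and on the input in $L^1$. Thus one continuous input gives (i)–(iii), with radius $r$, on a neighborhood of that initial state. Cover $X_0$ by finitely many such neighborhoods. Taking the union of the sets $Y$, the smallest $r$ and $\varepsilon$, and the largest $R_1$ and $T_y$ proves the claim.

*Step 2: Construction.* Choose $R_1<\rho<R<R_0$. Then choose $\kappa\in(0,\gamma_0]$ with $\rho e^{-\kappa\bar T}>R_1$, and choose $\gamma$ with $\kappa(T-\varepsilon)/T<\gamma<\kappa$. Since $e^{-\gamma T}<e^{-\kappa(T-\varepsilon)}$, there is $\delta>0$ such that
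$$\rho+2\delta<R,\qquad 2\delta<R_1,\qquad e^{-\gamma T}(\rho+\delta)+\delta<\rho e^{-\kappa(T-\varepsilon)}. \tag{13}$$
Put $\bar U=\rho+\delta$ and $\alpha=(\kappa-\gamma)R_1$.

Let $\Lambda$ be a Lipschitz constant of $f(\cdot,\mathbf w)$ on $Y$, uniform in $\mathbf w\in\mathcal U^N$. Set $C_0=R_0e^{(2\Lambda+\kappa)\bar T}/r^2$. For each reference trajectory, define
$$Z_y(s,\mathbf x)=e^{-\kappa s}\big(\rho+C_0e^{-2\Lambda s}\|\mathbf x-\mathbf y(s)\|^2\big).$$
We have $Z_y\ge\rho e^{-\kappa\bar T}>R_1$. If $Z_y(s,\mathbf x)\le R_0$, then $\|\mathbf x-\mathbf y(s)\|\le r$, so $\mathbf x\in Y$. At such a point,
$$(\mathbf x-\mathbf y)^T\big(f(\mathbf x,\mathbf w_y)-f(\mathbf y,\mathbf w_y)\big)\le\Lambda\|\mathbf x-\mathbf y\|^2,$$
and differentiation gives
$$\partial_sZ_y+\nabla_{\mathbf x}Z_y^Tf(\mathbf x,\mathbf w_y(s))\le-\kappa Z_y. \tag{14}$$

Retain finitely many references whose initial points form a $\sqrt{\delta/C_0}$-net of $X_0$. Each reference is $C^1$, so $\partial_sZ_y$ is uniformly continuous on $[0,T_y]\times Y$. Choose an integer $J_0$ so large that, for every retained reference and every $\mathbf x\in Y$, $\partial_sZ_y(\cdot,\mathbf x)$ varies by at most $\alpha/2$ between consecutive grid points $s_j=jT_y/J_0$.

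The new family consists of the old functions and all $Z_y(s_j,\cdot)$ with $0\le j\le J_0$. Let $U$ be its minimum. Keep $L$, use the level $R$ and rate $\gamma$, and choose
$$\bar h=\min\Big\{\bar h_0,\ \min_{a\in\mathcal I,\ \mathbf x\in Y}h_a(\mathbf x)\Big\},$$
$$0<\omega<\min\Big\{\omega_0,\ R_0-R,\ \frac{\alpha T}{2J_0},\ \rho e^{-\kappa\bar T}-R_1\Big\}.$$

*Step 3: The certificate conditions.* The new set $S$ is a closed subset of $S_0\cup Y$. Condition (C1) follows from the old (C1), from $Y\subset\mathcal O$, and from the choice of $\bar h$.

For (C2), let $\mathbf x\in S$, and take a member of the family whose value at $\mathbf x$ is at most $U(\mathbf x)+\omega$. This value is below $R_0$. If the member is an old function, then $\mathbf x\in S_0$ and its value is at most $U^0(\mathbf x)+\omega_0$. The old (C2) applies and suffices, because $\gamma\le\gamma_0$ and $\bar h\le\bar h_0$.

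Suppose instead that the member is $Z_y(s_j,\cdot)$. Then $\|\mathbf x-\mathbf y(s_j)\|\le r$ and $\mathbf x\in Y$, so (5) is vacuous. We cannot have $j=J_0$, since (iii) would give
$$U(\mathbf x)\le R_1<Z_y(s_j,\mathbf x)-\omega.$$
Thus $j<J_0$, and
$$Z_y(s_{j+1},\mathbf x)\ge U(\mathbf x)\ge Z_y(s_j,\mathbf x)-\omega.$$
By the mean value theorem, $\partial_sZ_y(\cdot,\mathbf x)\ge-\omega J_0/T_y\ge-\alpha/2$ somewhere in $[s_j,s_{j+1}]$. Therefore $\partial_sZ_y(s_j,\mathbf x)\ge-\alpha$. At $(s_j,\mathbf x)$, inequality (14) and $Z_y>R_1$ now give
$$\nabla_{\mathbf x}Z_y^Tf(\mathbf x,\mathbf w_y(s_j))\le-\kappa Z_y+\alpha\le-\gamma Z_y.$$
This proves (C2).

*Step 4: The three conclusions.* The net property gives $U\le\rho+\delta=\bar U$ on $X_0$. With (13), this proves item 1.

Under the hypothesis of item 2, (13) gives $U(\mathbf x)<\rho e^{-\kappa(T-\varepsilon)}<R_0$. If an old function attains the minimum, then $\mathbf x\in S_0\subset\operatorname{int}A$. If $Z_y(s_j,\cdot)$ attains it, then $s_j>T-\varepsilon$ and $\|\mathbf x-\mathbf y(s_j)\|\le r$, so (ii) applies.

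Finally, if $U(\mathbf x)\le2\delta<R_1$, an old function attains the minimum. Then $U^0(\mathbf x)<R_0$, which proves item 3. ∎

### B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The function $\varphi$ is continuously differentiable, with $0\le\varphi(s)\le1/s$ and $-\varphi'(s)=(s^{-2}-\bar h^{-2})_+$. Since $0<\mu_a\le h_a$, we obtain $0\le B\le\beta M$ and $0\le\lambda_ah_a\le\beta$.

Each $\mu_a$ is locally Lipschitz and nonincreasing. Hence $B$ and $D$ are locally Lipschitz, and $D$ is nondecreasing. Moreover, $\mu_a$ is locally constant wherever $h_a>\mu_a$. Thus $\dot\mu_a\varphi(h_a)=\dot\mu_a\varphi(\mu_a)$ almost everywhere. The terms containing $\dot\mu_a$ cancel in $\dot B+\dot D$, leaving
$$\dot B+\dot D=-\sum_a\lambda_a\nabla h_a^T\dot{\mathbf x}.$$

The function
$$\mathbf w\mapsto\frac\tau2\|\mathbf w\|^2+\Big(\boldsymbol\xi-\sum_a\lambda_a\nabla h_a\Big)^Tf(\mathbf x,\mathbf w)$$
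is a sum of scalar quadratics, and (7) is its minimizer over $\mathcal U^N$. Comparing with any $\mathbf w\in\mathcal U^N$ gives
$$\dot B+\dot D+\boldsymbol\xi^T\dot{\mathbf x}\le\boldsymbol\xi^Tf(\mathbf x,\mathbf w)-\sum_a\lambda_a\nabla h_a^Tf(\mathbf x,\mathbf w)+\tfrac12\tau Nmc^2.$$
Only barriers below $\bar h$ have nonzero multipliers. If (5) holds with slack $\sigma\ge0$, the middle term on the right is at most
$$\sum_a\lambda_a(Lh_a-\sigma)\le\beta LM-\sigma\sum_a\lambda_a.$$
This proves both forms of (9). ∎

*Proof of Lemma 3.* If a bit is $0$, no agent broadcasts $1$ in its slots. If it is $1$, consider the set consisting of its owner and the agents that have received a $1$. The graph is connected in every slot, so this set grows in each slot until it contains all agents. Thus $N-1$ slots suffice. All agents obtain the same snapshot and, by induction, the same index.

A snapshot in use is at most $2\Delta$ old and has quantization error at most $\nu\Delta$. Its total error is therefore at most $\eta$.

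After selection, $U_q(\hat{\mathbf x})\le U(\hat{\mathbf x})+\omega/2$. Both $U_q$ and $U$ are $\ell$-Lipschitz on the cube, so
$$U_q(\mathbf x)\le U(\mathbf x)+\omega/2+2\ell\eta\le U(\mathbf x)+\omega.$$
At a change from $q$ to $q'$, we have $U_{q'}(\hat{\mathbf x})<U_q(\hat{\mathbf x})-\omega/2$. Hence
$$U_{q'}(\mathbf x)<U_q(\mathbf x)-\omega/2+2\ell\eta\le U_q(\mathbf x).\qquad\blacksquare$$

### C. Proof of Proposition 2

Take $\mu_0<\min\{h_0,\bar h/2\}$. Until some barrier first equals $\mu_0$, all weights equal $\mu_0$ and $\dot D=0$. The inequality $(s^{-2}-\bar h^{-2})_+\ge\varphi(s)^2$ and Cauchy–Schwarz give $\sum_a\lambda_a\ge B^2/(\beta\mu_0M)$. By Lemma 2,
$$\dot B\le C_1-\frac{\sigma B^2}{\beta\mu_0M},\qquad C_1=2\ell\nu+e_0.$$
Consequently,
$$B\le\max\Big\{\frac{\beta\mu_0M}{h_0},\ \sqrt{\frac{\beta\mu_0MC_1}{\sigma}}\Big\}.$$
The constant $C_1$ does not depend on $\mu_0$, so this bound is below $\beta/4$ for small $\mu_0$. However, $h_a=\mu_0$ would imply $B\ge\beta(1-\mu_0/\bar h)^2>\beta/4$. Thus no barrier reaches $\mu_0$, and $\lambda_a\le\beta/\mu_0$ at all times. ∎
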